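\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\so}{\mathfrak{so}}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\Sg}{\mathcal S}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lema}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[teo]{Definition}
\newtheorem{explo}[teo]{Example}

\begin{document}

\title{On the shape of invariant control sets for conformal control systems on spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:} We consider control systems on $S^{n-1}$ given by an arbitrary subset of $\so(1,n)$ whose vector fields have no common zero in the closed unit ball. We prove that there is exactly one closed invariant control set, and that it is either a round subsphere or homeomorphic to a closed ball. For symmetric control vector fields, with any drift and any control range, we give an explicit criterion that decides between the two. When this range is a Euclidean ball of full dimension we compute the set. The dichotomy comes from a general theorem on smooth systems satisfying the Lie algebra rank condition.

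\textbf{MSC 2020.} 93B05, 93B03, 22E46, 57N45.

\section{Introduction}

A family of vector fields on a manifold is called controllable when any point can be steered to any other by following its members forward in time. On a compact manifold, a system that lacks this property still has minimal closed regions which no trajectory can leave. These are its invariant control sets, and they govern much of its long-term behavior (see Colonius and Kliemann \cite{CK}).

For semigroups with nonempty interior in semisimple Lie groups, San Martin \cite{SM} proved that each flag manifold contains a single invariant control set, and San Martin and Tonelli \cite{SMT} related it to the flag type of the semigroup. For Lie semigroups, the homotopy groups of these sets were determined by San Martin and Santana \cite{SMS} and Santana \cite{Sa}. The homeomorphism type is known for some special semigroups. Galashin, Karp and Lam \cite{GKL} showed that totally nonnegative flag manifolds are closed balls, and Guichard and Wienhard \cite{GW} treated other positive structures. Outside Lie theory, Gronski \cite{Gro} classified closed attainable sets in the plane under mild restrictions, and Davydov \cite{Da} showed that attainable sets of generic systems are bounded by topological hypersurfaces (see also Grasse \cite{Gra}).

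Our starting point is the paper of Rodrigues, San Martin and Santana \cite{RSS} on the flag manifold $S^3$ of ${\rm SO}(1,4)$. Writing $\so(1,4)=\so(4)\oplus\mathbb H$, they take the symmetric element $1\in\mathbb H$ as drift and pure quaternions as control vector fields. For five such systems they identify the invariant control set with the spherical convex hull of the attractors. Their method needs trajectories that follow great circles, and they point out that other drifts and control vector fields call for a different approach.

Here we allow all drifts and all control vector fields, in every dimension $n\geq2$. An element $(q,\Omega)$ of $\so(1,n)=\R^n\oplus\so(n)$ induces the vector field $\Omega x+q-\langle q,x\rangle x$ on the closed unit ball $\B$. We assume only that the fields of the system have no common zero in $\B$. Our main result, Theorem \ref{main}, says that there is a unique closed invariant control set $C\subset S^{n-1}$. It lies in a round subsphere $\Sigma$ determined by the Lie algebra of the system, and either $C=\Sigma$ or $C$ is homeomorphic to a closed ball of dimension $\dim\Sigma$. If the system is compact and points strictly into a hemisphere, we also characterize $C$ by an equation on its boundary (Theorem \ref{equation}).

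We then keep the control vector fields symmetric, as in \cite{RSS}, and leave the drift arbitrary. Thus $\Omega$ is fixed and $q$ runs through a set $Q$, which may be taken closed and convex. Theorem \ref{criterion} shows that $C=\Sigma$ exactly when the relative interior of $Q$ meets the ellipsoid $\{\Omega y:|y|<1\}$. For compact $Q$ disjoint from $\Omega\B$ and $\dim\Sigma\geq2$, the convex hull description of \cite{RSS} holds exactly when $\Omega$ vanishes on $\Sigma$ (Theorem \ref{hull}). If $Q=q+r\B$ with $0<r<\dist(q,\Omega\B)$, then
$$C=\{x\in S^{n-1}:\langle x,(\lambda-\Omega)^{-1}q\rangle\geq1\},$$
where $\lambda$ solves an explicit algebraic equation (Theorem \ref{dome}). For control vector fields that are not symmetric we do not obtain a general test for $C=\Sigma$.

The main tool is Theorem \ref{general}, which holds on any manifold. Under the Lie algebra rank condition every closed invariant set is a topological manifold with boundary. If the set is compact and the system can shrink it to arbitrarily small diameter, it is a closed ball. No geodesic, convexity or genericity assumption is involved. The theorem also applies in higher rank, where it gives the homeomorphism type of the invariant control set in the maximal flag manifold (Corollary \ref{flag}).

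Section 2 fixes the terminology and lists the standard facts we use. Section 3 proves the general theorem. Section 4 contains what we need about ${\rm SO}(1,n)$, and Section 5 describes the invariant control sets on the sphere.

\section{Background}

Let $M$ be a smooth manifold without boundary, of dimension $d\geq1$. A control system is a nonempty family $\Gamma$ of complete smooth vector fields on $M$. We write $e^{tX}$ for the flow of $X$ and set
$$\Sg_t=\{e^{t_1X_1}\cdots e^{t_kX_k}:X_i\in\Gamma,\ t_i\geq0,\ t_1+\dots+t_k=t\},\qquad\Sg=\bigcup_{t\geq0}\Sg_t.$$
The system satisfies the Lie algebra rank condition (LARC) if the Lie algebra generated by $\Gamma$ spans every tangent space.

\begin{defin}
A set $D\subset M$ is invariant if $\Sg D\subset D$. An invariant control set is a nonempty set $C$ with $\cl(\Sg x)=C$ for all $x\in C$. Equivalently, it is a minimal nonempty closed invariant set.
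\end{defin}

Our invariant control sets are therefore the closed ones among those defined in \cite{RSS}. The next two facts are Krener's theorem and the relaxation theorem (see \cite[Chapter 8]{AS}).

\begin{itemize}
\item[(F1)] Under the LARC each $\Sg x$ has nonempty interior. In particular, if $\Gamma$ generates the Lie algebra of a Lie group, its semigroup has nonempty interior in that group.
\item[(F2)] Let $X_j\in\Gamma$ and let $u_j\geq0$ be bounded measurable functions. Then solutions of $\dot x=\sum_{j=1}^mu_j(t)X_j(x)$ cannot leave a closed invariant set in forward time.
\end{itemize}

So a subset of $\so(1,n)$ and its closed convex hull have the same closed invariant sets.

Let $D\subset S^{n-1}$ be closed. A vector $\eta\perp x$ is an \emph{inner normal} of $D$ at $x\in D$ if, for some $c\geq0$, we have $\langle\eta,x'-x\rangle\geq-c|x'-x|^2$ for all $x'\in D$. If $D=K\cap S^{n-1}$ for a closed convex cone $K$, the inner normals at $x$ form the set
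\begin{equation}\label{normals}
N(x)=\{\eta\perp x:\langle\eta,k\rangle\geq0\hbox{ for all }k\in K\}.
\end{equation}
This is seen by taking $x'=(x+sk)/|x+sk|$ and letting $s\downarrow0$.

For a compact convex subset $\Gamma$ of a finite-dimensional space of smooth vector fields on $S^{n-1}$, put
$$h(x,\eta)=\min_{X\in\Gamma}\langle X(x),\eta\rangle.$$
The strong and weak invariance theorems \cite[Sections 4.2 and 4.3]{CLSW}, the second applied to $-\Gamma$, read as follows.

\begin{itemize}
\item[(F3)] $D$ is invariant if and only if $h\geq0$ on its inner normals. We have $h\leq0$ on its inner normals if and only if each point of $D$ is the endpoint of a solution $(-\infty,0]\to D$ with measurable control in $\Gamma$.
\end{itemize}

We also need three results from topology.

\begin{itemize}
\item[(F4)] The boundary of a topological manifold has a collar \cite{Br2}. A bicollared topological $(d-1)$-sphere in $\R^d$ bounds a closed topological ball \cite{Br1}. A closed simply connected topological manifold of dimension at least $2$ with the integral homology of a sphere is homeomorphic to that sphere (the Poincar\'e conjecture, see \cite{Ne,Fr,MT}).
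\end{itemize}

Finally, $\ri Q$ denotes the relative interior of a convex set $Q$, and $\cone A$ the convex cone generated by $A$.

\section{General Theorem}

The proof in \cite{GKL} uses a flow that immediately pushes the closed set under study into its interior. In general the fields of $\Gamma$ need not do this, since their trajectories can run along the boundary. We obtain a local substitute from a control that switches in every time interval. Controls that are nonsingular for all initial states go back to Sontag \cite{So} and Coron \cite{Co}, and irregularity is used for a similar purpose by Gassiat and Suciu \cite{GS}. The version we need has a short proof.

Let $u^1,\dots,u^m$ be a basis of $\R^m$. Call a measurable map $u:\R\to\{u^1,\dots,u^m\}$ \emph{mixed} if in every interval it takes each value on a set of positive measure. To construct one, enumerate the intervals with rational endpoints. In each of them choose $m$ disjoint nowhere dense compact sets of positive measure that avoid all sets chosen earlier, and let $u=u^k$ on the $k$-th set. Put $u=u^1$ elsewhere.

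\begin{lema}\label{mixed}
Suppose that $X_1,\dots,X_m$ satisfy the LARC on an open set $W$. Let $u$ be mixed and let $x:[s,t]\to W$, $s<t$, solve $\dot x=\sum_ju_jX_j(x)$. Then the endpoint map with initial point $x(s)$, defined near $u$ in $L^\infty([s,t],\R^m)$, is a submersion at $u$.
\end{lema}

\begin{proof}
Otherwise the adjoint equation has a nowhere vanishing solution $\zeta$ along $x$ that annihilates every $X_j$ on $[s,t]$. For a smooth vector field $Y$, the function $f_Y=\zeta(Y(x))$ is Lipschitz and
$$\dot f_Y=\sum_ju_jf_{[X_j,Y]}\quad\hbox{almost everywhere}.$$
Suppose $f_Y\equiv0$. For each $k$, the continuous function $\sum_ju^k_jf_{[X_j,Y]}$ vanishes almost everywhere on $\{u=u^k\}$. It therefore vanishes on a dense set, and so identically. Since the $u^k$ form a basis, $f_{[X_j,Y]}\equiv0$ for all $j$. By induction $\zeta$ annihilates all iterated brackets of the $X_j$, contrary to the LARC.
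\end{proof}

\begin{teo}\label{general}
Let $\Gamma$ satisfy the LARC on $M$, and let $D$ be a nonempty closed invariant set with frontier $\partial D$.
\begin{itemize}
\item[(a)] Near each point of $\partial D$, the pair $(M,D)$ is homeomorphic to $\R^d$ with a closed half-space. In particular, $D$ is a topological $d$-manifold with boundary $\partial D$.
\item[(b)] If $D$ is compact and $\inf_{g\in\Sg}\diam(gD)=0$, then $D$ is homeomorphic to a closed $d$-dimensional ball.
\end{itemize}
\end{teo}

\begin{proof}
(a) Let $x_0\in\partial D$. Choose $X_1,\dots,X_m\in\Gamma$ satisfying the LARC near $x_0$. They do not all vanish at $x_0$. We may thus take coordinates $(\xi,t)\in\R^{d-1}\times\R$, centered at $x_0$, in which $X_1=\partial/\partial t$.

Choose a basis $u^1,\dots,u^m\in(0,\infty)^m$ within distance $\varepsilon$ of $(1,0,\dots,0)$, and a mixed control $u$ with these values. Then $\sum_ju_j(s)X_j=X_1+Z_s$, where $Z_s$ has $C^1$ norm $O(\varepsilon)$ on a fixed neighborhood of $x_0$. The solution passing through $(\xi,0)$ at time $0$ satisfies
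$$\Phi(\xi,t)=(\xi,t)+\int_0^tZ_s(\Phi(\xi,s))\,ds.$$
For small $\varepsilon$, the integral has Lipschitz constant less than $1$ on a small open box around the origin. Hence $\Phi$ maps this box homeomorphically onto a neighborhood of $x_0$.

Within the box,
\begin{equation}\label{strict}
\Phi(\xi,s)\in D\hbox{ and }t>s\quad\Longrightarrow\quad\Phi(\xi,t)\in\inte D.
\end{equation}
Indeed, controls close to $u$ in $L^\infty$ have positive components, so by (F2) they steer $\Phi(\xi,s)$ to points of $D$. By Lemma \ref{mixed} these points fill a neighborhood of $\Phi(\xi,t)$.

Fix a small $t_0>0$. Since $x_0\in\partial D$, (\ref{strict}) gives $\Phi(0,t_0)\in\inte D$ and $\Phi(0,-t_0)\notin D$. Both conditions persist for $\xi$ near $0$. For such $\xi$,
$$\{t\in[-t_0,t_0]:\Phi(\xi,t)\in D\}=[\tau(\xi),t_0],\qquad|\tau(\xi)|<t_0.$$
The function $\tau$ is lower semicontinuous because $D$ is closed, and upper semicontinuous by (\ref{strict}). So in the chart $\Phi$ the set $D$ is the epigraph of a continuous function, which proves (a).

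(b) By compactness there are $g_k\in\Sg$ such that $g_kD$ converges to a point $a\in D$. By (F1), some $g'\in\Sg$ sends $a$ into $\inte D$. For large $k$, the map $g=g'g_k$ therefore sends $D$ into the interior of a closed coordinate ball $B\subset\inte D$. Running the flows that compose $g$ gives a homotopy in $D$ from the identity to $g$. Hence $D$ is contractible.

If $d\leq2$, it follows that $D$ is an interval or a disc. Let $d\geq3$. By Lefschetz duality, $\partial D$ has the homology of $S^{d-1}$. We show that it is simply connected.

By (a), $M\setminus\inte D$ is also a manifold with boundary $\partial D$. Let $N\cong\partial D\times[0,1]$ be a closed collar in it, and let $D'=D\cup N$. This is a compact contractible manifold with $D\subset\inte D'$ and $\partial D'\cong\partial D$. Multiply the fields occurring in $g$ by a smooth function that equals $1$ on $D$ and has compact support in $\inte D'$. The same composition of flows now gives a diffeomorphism $\tilde g$. It agrees with $g$ on $D$, preserves $D'$, and fixes $\partial D'$ pointwise. Thus
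$$\partial D'\subset D'\setminus\inte B\subset D'\setminus\inte(gD)=\tilde gN.$$
Since $\tilde gN$ retracts onto $\partial D'$, so does $D'\setminus\inte B$. The latter space is simply connected by van Kampen's theorem, as $d\geq3$. So $\partial D$ is simply connected, and by (F4) it is a sphere.

Finally, $g(\partial D)$ is a bicollared sphere in $\inte B\cong\R^d$. The set $g(\inte D)$ is nonempty and relatively compact there, and it is open and closed in the complement of this sphere. It is therefore the bounded component. By (F4), $gD$ is a closed ball, and so is $D$.
\end{proof}

As a first application, let $G$ be a connected noncompact semisimple Lie group with finite center, and let $\Sg\neq G$ be a subsemigroup with nonempty interior. We recall the following from \cite{SM,SMT}. Each flag manifold of $G$ contains a unique invariant control set. There is a flag manifold $\mathbb F_\Theta=G/P_\Theta$ of positive dimension, the flag type of $\Sg$, whose invariant control set $C_\Theta$ has two properties. First, its preimage in the maximal flag manifold $G/P$ is the invariant control set of $G/P$. Second, $C_\Theta$ lies in the open stable cell of a split regular element $g\in\inte\Sg$. On compact subsets of this cell, $g^k$ converges uniformly to a constant.

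\begin{cor}\label{flag}
Suppose that $\Gamma$ generates the Lie algebra of $G$ and that its semigroup $\Sg$ is not $G$. Then $C_\Theta$ is homeomorphic to a closed ball of dimension $\dim\mathbb F_\Theta$. The invariant control set in $G/P$ is homeomorphic to the product of this ball with $P_\Theta/P$.
\end{cor}

\begin{proof}
By (F1) the facts just recalled apply, so $\diam(g^kC_\Theta)\to0$. Now use Theorem \ref{general} and the triviality of fiber bundles over a ball.
\end{proof}

\section{Lie-theoretic structure of \texorpdfstring{${\rm SO}(1,n)$}{SO(1,n)}}

From now on $n\geq2$, and $G={\rm SO}_0(1,n)$ is the identity component of the group preserving the form $-y_0^2+|y|^2$ on $\R\oplus\R^n$.

\subsection{Cartan decomposition and vector fields}

The group $G$ acts on the closed unit ball $\B\subset\R^n$ through the lines $\R(1,x)$, and its flag manifold is the boundary $S^{n-1}$. The elements of $\so(1,n)$ and the vector fields they induce are
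$$\begin{bmatrix}0&q^t\\q&\Omega\end{bmatrix},\qquad X_{(q,\Omega)}(x)=\Omega x+q-\langle q,x\rangle x,\qquad q\in\R^n,\ \Omega\in\so(n).$$
We identify each matrix with its field. In the Cartan decomposition, $q$ is the symmetric component and $\Omega$ is the compact one. A point $x\in\B$ is a zero of the field exactly when $(1,x)$ is an eigenvector of the matrix. For $\R^4=\mathbb H$ we have $\Omega x=zx+xw$ with $z,w\in{\rm Im}\,\mathbb H$, which gives the fields $X_{(q,z,w)}$ of \cite{RSS}.

Every $g\in G$ is elliptic, parabolic or loxodromic. Elliptic elements fix a point of $\inte\B$, and the stabilizers of such points are compact. Parabolic elements are not semisimple, so they form a set with empty interior. Loxodromic elements are those with a real eigenvalue greater than $1$. They have an attractor $a$ and a repeller $b$ on the sphere. Then $g^k\to a$ locally uniformly on $\B\setminus\{b\}$, and $g^{-k}\to b$ locally uniformly on $\B\setminus\{a\}$.

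\subsection{The invariant subsphere}

The systems in \cite{RSS} mostly fail the LARC. The next proposition restores it on a subsphere. We use the theorem of Di Scala and Olmos \cite{DO} that ${\rm SO}_0(1,k)$ is the only connected Lie subgroup of ${\rm O}(1,k)$ acting irreducibly.

\begin{prop}\label{subsphere}
Suppose that the fields of $\Gamma\subset\so(1,n)$ have no common zero in $\B$. Then there is a smallest $\Gamma$-invariant subspace $F\subset\R\oplus\R^n$ containing a timelike vector. It has signature $(1,k)$ with $k\geq2$, and the restrictions to $F$ of the elements of $\Gamma$ generate $\so(F)$.
\end{prop}

\begin{proof}
By hypothesis no timelike or null line is invariant. Let $F$ be minimal among the invariant subspaces containing a timelike vector. Suppose that $F'$ is a nonzero proper invariant subspace of $F$. Then $F'\cap F'^\perp$ is invariant and is either zero or a null line, so it is zero. One of the summands of $F=F'\oplus(F\cap F'^\perp)$ then contains a timelike vector, contrary to minimality. Hence $F$ is irreducible.

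If $k\leq1$ there would be an invariant timelike or null line. So $k\geq2$, and the restrictions generate $\so(F)$ by \cite{DO}. In particular, the group generated by $\Gamma$ contains a loxodromic element whose attracting line lies in $F$. Its powers move every timelike line towards this line. Thus every invariant subspace containing a timelike vector meets $F$ nontrivially, and so contains $F$.
\end{proof}

We write $\Sigma=\{x\in S^{n-1}:(1,x)\in F\}$. This is an invariant round sphere of dimension $k-1\geq1$, and $\Gamma$ satisfies the LARC on it.

\subsection{Contraction of hemispheres}

For a unit vector $\nu$, let $H_\nu=\{x\in S^{n-1}:\langle x,\nu\rangle\geq0\}$ and
$$\delta(\nu)=\inf\{\langle q,\nu\rangle-|\Omega\nu|:X_{(q,\Omega)}\in\Gamma\}.$$
This number is the infimum of $\langle X(x),\nu\rangle$ over $X\in\Gamma$ and $x\in\partial H_\nu$. Hence $H_\nu$ is invariant exactly when $\delta(\nu)\geq0$. Distances on the sphere will be those of $\R^n$.

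\begin{lema}\label{contraction}
Let $\delta=\delta(\nu)>0$, and let $g$ be the time $t$ map of a bounded measurable control with values in $\Gamma$. Then $\diam(gH_\nu)\leq2/\cosh(\delta t)$.
\end{lema}

\begin{proof}
Reading the control backwards, write $g=\psi(t)$, where $\dot\psi=\psi A(s)$, $\psi(0)=1$ and $A(s)\in\Gamma$. The unit spacelike vector $\gamma(s)=\psi(s)(0,\nu)$ has the form $(\sinh\sigma,\theta\cosh\sigma)$, with $|\theta|=1$ and $\sigma(0)=0$. If $A(s)=X_{(q,\Omega)}$, then $\dot\gamma=\psi(s)(\langle q,\nu\rangle,\Omega\nu)$. This vector is timelike and future directed. So $\dot\sigma>0$ and
$$\dot\sigma^2-|\dot\theta|^2\cosh^2\sigma=\langle q,\nu\rangle^2-|\Omega\nu|^2\geq\delta^2.$$
Therefore $\sigma(t)\geq\delta t$. Since $g$ preserves the form,
$$gH_\nu=\{x\in S^{n-1}:\langle x,\theta(t)\rangle\geq\tanh\sigma(t)\},$$
and this dome has diameter $2/\cosh\sigma(t)$.
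\end{proof}

\section{Invariant control sets}

Throughout this section the fields of $\Gamma\subset\so(1,n)$ have no common zero in $\B$. The excluded systems are conjugate either to systems of rotations or, by stereographic projection, to systems of Euclidean similarities. We consider the following families:
\begin{itemize}
\item[(i)] arbitrary $\Gamma$;
\item[(ii)] $\Gamma$ with $\delta(\nu)>0$ for some $\nu$;
\item[(iii)] an arbitrary drift with symmetric control vector fields;
\item[(iv)] systems as in (iii) whose invariant control set is a dome.
\end{itemize}

\textit{Case (i):}

\begin{teo}\label{main}
Let $\Gamma\subset\so(1,n)$ have no common zero in $\B$. Then $\Gamma$ has exactly one invariant control set $C$ in $S^{n-1}$. It is contained in every nonempty closed invariant set, and in particular in $\Sigma$. Either $C=\Sigma$, or $C$ is homeomorphic to a closed ball of dimension $\dim\Sigma$.
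\end{teo}

\begin{proof}
Let $\Sg_F\subset{\rm SO}_0(F)$ be the restriction of $\Sg$ to $F$. Its interior is nonempty by Proposition \ref{subsphere} and (F1), so it contains an element that is not parabolic. Suppose it contains an elliptic element $e$. The negative powers of $e$ come arbitrarily close to $e$, so $e^{-j}\in\inte\Sg_F$ for some $j\geq1$. Then $1=e^je^{-j}\in\inte\Sg_F$, whence $\Sg_F={\rm SO}_0(F)$. In all cases, therefore, some $g\in\Sg$ restricts to a loxodromic element of $\inte\Sg_F$. Then $g$ is loxodromic, with attractor $a\in\Sigma$ and repeller $b\in\Sigma$.

Since $b$ is not a common zero, every nonempty closed invariant set has a point other than $b$. Applying the powers of $g$, we see that it contains $a$, and hence contains $C=\cl(\Sg a)$. So $C$ is the only invariant control set.

If $b\in C$, then $C$ contains $(\inte\Sg_F)b$, which is a neighborhood of $gb=b$ in $\Sigma$. Its images under the positive powers of $g$ cover $\Sigma\setminus\{a\}$, and so $C=\Sigma$. If $b\notin C$, then $\diam(g^kC)\to0$, and Theorem \ref{general} applies with $M=\Sigma$.
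\end{proof}

\textit{Case (ii):}

Here we can locate $C$. Every dome is the image of a hemisphere under $G$. After conjugation, the next theorem thus covers every compact family that points strictly into some dome.

\begin{teo}\label{equation}
Suppose that $\delta=\delta(\nu)>0$. Then $C\subset H_\nu$, and the following hold.
\begin{itemize}
\item[(a)] For every $x\in H_\nu$, the Hausdorff distance between $\Sg_tx$ and $C$ is at most $2/\cosh(\delta t)$.
\item[(b)] If $\Gamma$ is compact, $C$ is the only nonempty closed set $D\subset H_\nu$ such that
\begin{equation}\label{boundary}
\min_{X\in\Gamma}\langle X(x),\eta\rangle=0
\end{equation}
for every $x\in D$ and every inner normal $\eta$ of $D$ at $x$.
\end{itemize}
\end{teo}

\begin{proof}
The hemisphere is invariant, so it contains $C$. Since $\Sg_s\Sg_t=\Sg_{s+t}=\Sg_t\Sg_s$, the closed set $\cl(\Sg_tC)\subset C$ is invariant. Hence
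\begin{equation}\label{stationary}
\cl(\Sg_tC)=C.
\end{equation}
For $g\in\Sg_t$ and $y\in C$, Lemma \ref{contraction} gives $|gx-gy|\leq2/\cosh(\delta t)$. This proves (a).

For (b) we may replace $\Gamma$ by its convex hull, which does not change $C$, $\delta$ or (\ref{boundary}). The solutions on $[0,1]$ with measurable controls then form a compact set in the uniform topology. By (\ref{stationary}), each point of $C$ is the endpoint of such a solution lying in $C$. Repeating this extends the solution to all negative times within $C$. As $C$ is also invariant, (F3) gives (\ref{boundary}).

Conversely, let $D\subset H_\nu$ satisfy (\ref{boundary}). By (F3) it is invariant, so $C\subset D$. Again by (F3), for each $t>0$ any $x\in D$ can be written as $gx'$, where $x'\in D$ and $g$ is a time $t$ map. Since $gC\subset C$, Lemma \ref{contraction} yields $\dist(x,C)\leq2/\cosh(\delta t)$. Letting $t\to\infty$ gives $x\in C$.
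\end{proof}

\textit{Case (iii):}

Consider a system $X_{(q_0,\Omega)}+\sum_iu_iX_{(q_i,0)}$ with $u$ in an arbitrary set $U\subset\R^m$. By (F2) it has the same closed invariant sets as
\begin{equation}\label{system}
\Gamma=\{X_{(q,\Omega)}:q\in Q\},
\end{equation}
where $Q$ is the closed convex hull of $\{q_0+\sum_iu_iq_i:u\in U\}$. The only zeros in $\B$ of $X_{(v,0)}$, $v\neq0$, are $\pm v/|v|$. So our standing hypothesis says that $Q$ has more than one point and does not lie in a line $-\Omega x+\R x$ with $|x|=1$. Put
$$V={\rm span}\{\Omega^jq:q\in Q,\ j\geq0\}.$$

Condition (2) below says that the flow of some field in the relative interior of $\Gamma$ is elliptic. An elliptic criterion for systems on ${\rm SU}(1,1)$ appears in Wu, Li, Zhang and Tarn \cite{WLZT}. The use of recurrence to reverse a drift goes back to Jurdjevic and Sussmann \cite{JS}.

\begin{teo}\label{criterion}
For the system (\ref{system}) we have $\Sigma=S^{n-1}\cap V$, and the following are equivalent:
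\begin{itemize}
\item[(1)] $C=\Sigma$;
\item[(2)] $-\Omega y\in\ri Q$ for some $y$ with $|y|<1$;
\item[(3)] no unit vector $\nu\in V$ satisfies $\langle q,\nu\rangle\geq|\Omega\nu|$ for all $q\in Q$.
\end{itemize}
When they fail, $C$ is a closed topological ball of dimension $\dim V-1$ contained in a hemisphere of $\Sigma$.
\end{teo}

\begin{proof}
Let $v$ be a unit vector parallel to a segment in $Q$. The subspace $F$ is invariant under $X_{(v,0)}$ and contains a timelike vector. Following this flow in both time directions shows that $(1,\pm v)\in F$. So $(1,0)\in F$. The smallest invariant subspace containing $(1,0)$ is $\R\oplus V$. Hence $F=\R\oplus V$ and $\Sigma=S^{n-1}\cap V$.

(1)$\Rightarrow$(3). If such a $\nu$ exists, then $H_\nu$ is invariant. It contains $C$ but not the point $-\nu\in\Sigma$.

(3)$\Rightarrow$(2). If (2) fails, the convex subsets $\ri Q$ and $\{-\Omega y:y\in V,\ |y|<1\}$ of $V$ are disjoint. So some unit vector $\nu\in V$ separates them. For all $q\in Q$ we get
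$$\langle q,\nu\rangle\geq\sup_{y\in V,\,|y|<1}\langle y,\Omega\nu\rangle=|\Omega\nu|.$$

(2)$\Rightarrow$(1). Let $\bar q=-\Omega y$. The field $X_{(\bar q,\Omega)}$ vanishes at $y\in\inte\B$, so its flow lies in a compact group. Its negative time maps are therefore limits of positive time maps, and they preserve $C$. Given $q\in Q$, choose $\varepsilon>0$ such that $q'=\bar q-\varepsilon(q-\bar q)\in Q$. Then
$$-\varepsilon X_{(q,\Omega)}=X_{(q',\Omega)}+(1+\varepsilon)(-X_{(\bar q,\Omega)}).$$
By (F2), $C$ is invariant under $-\Gamma$. It is thus invariant under the group generated by $\Gamma$, which is transitive on $\Sigma$.

The last assertion follows from Theorem \ref{main} and the inclusion $C\subset H_\nu$.
\end{proof}

When $V=\R^n$, Corollary \ref{flag} shows that these conditions are also equivalent to $\Sg=G$, that is, to controllability on the group.

\begin{explo}
On $S^3$ take $X_{(1,z,0)}+uX_{(v,0,0)}$, $u\in[-1,1]$, with $z,v\in{\rm Im}\,\mathbb H$ and $v\neq0$. For $z=0$ the invariant control set is a geodesic segment \cite{RSS}. Suppose instead that $z$ and $v$ are linearly independent. Then $1,v,z,zv$ span $V=\mathbb H$. There is no common zero, because $1+zx\notin\R x$ for $x=\pm v/|v|$. The set $\{\Omega y:|y|<1\}$ is the open ball of radius $|z|$. So $C$ is a closed topological $3$-ball if $|z|\leq1$, and $C=S^3$ if $|z|>1$.
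\end{explo}

Now let $Q$ be compact and disjoint from $\Omega\B$. Strict separation in $V$ gives a unit vector $\nu\in V$ with $\delta(\nu)>0$. By Lemma \ref{contraction}, each field of $\Gamma$ has exactly one zero in $H_\nu$, its attractor. These attractors form a compact set $E\subset\inte H_\nu$. The next theorem determines how far the description in \cite{RSS} extends.

\begin{teo}\label{hull}
In (\ref{system}), let $Q$ be compact and disjoint from $\Omega\B$.
\begin{itemize}
\item[(a)] If $\Omega V=0$, then $C=E=S^{n-1}\cap\cone Q$.
\item[(b)] If $\Omega V\neq0$ and $\dim V\geq3$, then $C$ differs from the spherical convex hull $S^{n-1}\cap\cone E$.
\end{itemize}
\end{teo}

\begin{proof}
(a) The attractors are the points $q/|q|$, so $E=S^{n-1}\cap\cone Q$. Let $\eta$ be an inner normal of $E$ at $x$. By (\ref{normals}), $\langle X_{(q,\Omega)}(x),\eta\rangle=\langle q,\eta\rangle\geq0$ on $Q$, with equality when $q/|q|=x$. So $E$ satisfies (\ref{boundary}), and $C=E$.

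(b) Restricting the system, assume $V=\R^n$ with $n\geq3$. Suppose that $C=S^{n-1}\cap K$ with $K=\cone E$. We prove that $\Omega=0$.

The cone $K$ has a compact base, and it has nonempty interior by Theorem \ref{main}. Call $a\in C$ exposed if $K\cap\eta^\perp=\R_{\geq0}a$ for some $\eta\in N(a)$. Exposed points belong to $E$. By Straszewicz's theorem \cite[Theorem 18.6]{Ro} they span $\R^n$, so there are at least three of them.

We first show that each exposed point $a$ is exposed by a vector in $\ker\Omega$. Choose $q\in Q$ with $X_{(q,\Omega)}(a)=0$, that is,
\begin{equation}\label{zero}
q=\lambda a-\Omega a,\qquad\lambda=\langle q,a\rangle.
\end{equation}
The derivative at $a$ of the flow of this field is $e^{-\lambda t}e^{t\Omega_a}$, where $\Omega_a$ is $\Omega|_{a^\perp}$ followed by orthogonal projection to $a^\perp$. The flow maps $C$ into itself. Taking transposes gives $e^{-t\Omega_a}N(a)\subset N(a)$ for $t\geq0$. Hence $N(a)$ is invariant under the compact group $\cl\{e^{t\Omega_a}:t\in\R\}$. Averaging a point of $\ri N(a)$ over this group gives $\eta_a\in\ri N(a)$ with $\Omega_a\eta_a=0$. In other words, $\Omega\eta_a=\mu_aa$ for some real $\mu_a$. Being in $\ri N(a)$, the vector $\eta_a$ exposes $a$.

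For distinct exposed points $a$ and $b$, skew-symmetry gives
$$\mu_b\langle\eta_a,b\rangle=\langle\eta_a,\Omega\eta_b\rangle=-\mu_a\langle a,\eta_b\rangle.$$
The numbers $\langle\eta_a,b\rangle$ and $\langle a,\eta_b\rangle$ are positive. So $\mu_a$ and $\mu_b$ either both vanish or have opposite signs. As there are at least three exposed points, all $\mu_a$ vanish.

Next we show that $Q\subset K$. Let $x\in\partial C$ be a point at which $N(x)$ is a single ray $\R_{\geq0}\eta$. By (\ref{boundary}),
$$\min_{q\in Q}\langle q,\eta\rangle=\langle\Omega\eta,x'\rangle\quad\hbox{for all }x'\in C\cap\eta^\perp.$$
If $C\cap\eta^\perp=\{x\}$, then $x$ is exposed and $\Omega\eta=0$. Otherwise $C\cap\eta^\perp$ contains an arc of a great circle, and a linear function that is constant on such an arc vanishes there. In both cases the minimum is $0$. A closed convex set with nonempty interior is the intersection of its supporting half-spaces at smooth boundary points \cite[Theorem 18.8]{Ro}. Hence $Q\subset K$.

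Finally, let $a$ be exposed and let $q$ be as in (\ref{zero}). Then $q\in K$ and $\langle q,\eta_a\rangle=\langle a,\Omega\eta_a\rangle=0$, so $q$ is a multiple of $a$. By (\ref{zero}), $\Omega a=0$. The exposed points span $\R^n$, so $\Omega=0$.
\end{proof}

Part (a) recovers the descriptions on $S^3$ in \cite{RSS}. For instance, $\Omega=0$ and $Q=\{1+v:v\in{\rm Im}\,\mathbb H,\ |v|\leq\rho\}$ give the dome ${\rm Re}\,x\geq1/\sqrt{1+\rho^2}$. The bound $1/\sqrt2$ in the last theorem of \cite{RSS} corresponds to $\rho=1$. This is the radius used in its proof, although its statement has $1/2$.

\medskip
\textit{Case (iv):}

Domes do occur when the drift rotates. For $|p|>1$ write
$$D_p=\{x\in S^{n-1}:\langle x,p\rangle\geq1\}.$$

\begin{prop}\label{dometest}
In (\ref{system}), let $Q$ be compact, $\delta(\nu)>0$ and $D_p\subset H_\nu$. Then $C=D_p$ if and only if $\cone(Q+\Omega p)=\cone D_p$.
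\end{prop}

\begin{proof}
The inner normals at $x\in\partial D_p$ are the nonnegative multiples of $p-x$. By skew-symmetry,
$$\langle X_{(q,\Omega)}(x),p-x\rangle=\langle q+\Omega p,p-x\rangle.$$
In particular, the flow of $X_{(-\Omega p,\Omega)}$ maps $D_p$ onto itself. By Lemma \ref{contraction} this field is not in $\Gamma$, so $0\notin Q+\Omega p$.

The half-spaces $\langle\cdot,p-x\rangle\geq0$, $x\in\partial D_p$, cut out the circular cone $\cone D_p$. The boundary of each meets this cone in the ray through $x$. Thus $D_p$ satisfies (\ref{boundary}) exactly when $Q+\Omega p$ lies in the cone and meets every boundary ray. Since $0\notin Q+\Omega p$, this is the stated equality. Theorem \ref{equation} completes the proof.
\end{proof}

\begin{teo}\label{dome}
Let $X_{(q,\Omega)}\in\so(1,n)$ be arbitrary, let $r>0$, and put $r_*=\dist(q,\Omega\B)$. Consider the system
$$X_{(q,\Omega)}+X_{(u,0)},\qquad u\in\R^n,\ |u|\leq r.$$
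\begin{itemize}
\item[(a)] If $r>r_*$, then $C=S^{n-1}$.
\item[(b)] If $r<r_*$, then $C=D_p$ with $p=(\lambda-\Omega)^{-1}q$, where $\lambda$ is the largest positive solution of
\begin{equation}\label{secular}
\lambda^2\left(|(\lambda-\Omega)^{-1}q|^2-1\right)=r^2.
\end{equation}
\item[(c)] If $r=r_*$, then $C$ is the closure of the union of the domes in (b). It is a dome no larger than a hemisphere.
\end{itemize}
\end{teo}

\begin{proof}
Here $Q=q+r\B$, so $V=\R^n$ and there is no common zero. Part (a) follows from Theorem \ref{criterion}.

(b) For $s\geq0$ let
$$f(s)=\min_{y\in\R^n}\left(|q+\Omega y|^2+s(|y|^2-1)\right).$$
This function is concave and tends to $-\infty$. By Lagrange duality for the convex problem $\min_{|y|\leq1}|q+\Omega y|^2$, its maximum is $r_*^2$.

For $s=\lambda^2>0$ put $v=(s-\Omega^2)^{-1}q$. The minimizer is $y=\Omega v$, and $q+\Omega y=sv$. Moreover, $p=(\lambda-\Omega)^{-1}q$ is the orthogonal sum $\lambda v+\Omega v$. Hence
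$$f(s)=s(|p|^2-1),\qquad f'(s)=|\Omega v|^2-1.$$
Since $r<r_*$, equation (\ref{secular}) has a largest positive solution $\lambda$, and $f'(\lambda^2)<0$ by concavity. For this solution set
$$\alpha=\lambda|v|,\qquad\beta=|\Omega v|<1,\qquad\nu=v/|v|.$$
Then $r=\lambda\sqrt{\alpha^2+\beta^2-1}$ and $\langle q,v\rangle=\alpha^2+\beta^2$. By the inequality of arithmetic and geometric means,
$$|v|\,\delta(\nu)=\alpha^2+\beta^2-\alpha\sqrt{\alpha^2+\beta^2-1}-\beta\geq\frac{(1-\beta)^2}{2}>0.$$

Next, $Q+\Omega p=\lambda p+r\B$. This ball generates the circular cone with axis $p$ and half-angle $\rho$, where $\sin\rho=r/(\lambda|p|)$. By (\ref{secular}) we have $\cos\rho=1/|p|$, so this cone is $\cone D_p$. Finally, $\langle\lambda p,\nu\rangle=\lambda\alpha>r$ because $\beta<1$. So $D_p\subset H_\nu$, and Proposition \ref{dometest} gives $C=D_p$.

(c) By Theorem \ref{main}, enlarging the control range can only enlarge $C$. So the domes in (b) increase with $r$, and the closure $D$ of their union lies in the invariant control set for $r=r_*$. The set $D$ is a dome no larger than a hemisphere. It is invariant under all the fields with $|u|<r_*$, hence also under those with $|u|=r_*$. Therefore $C=D$.
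\end{proof}

\begin{explo}
On $S^3$ take an arbitrary drift $X_{(q,z,w)}$. Then $-\Omega^2x=(|z|^2+|w|^2)x-2zxw$. With $s=\lambda^2$ and $c=s+|z|^2+|w|^2$, equation (\ref{secular}) becomes the cubic
$$s\left(c|q|^2+2\langle q,zqw\rangle\right)=(s+r^2)\left(c^2-4|z|^2|w|^2\right).$$
For $w=0$ the threshold is $r_*=\max(|q|-|z|,0)$. For $0<r<r_*$ we get $p=(\lambda-z)^{-1}q$, where
$$\lambda=\frac12\left(\sqrt{|q|^2-(|z|-r)^2}+\sqrt{|q|^2-(|z|+r)^2}\right).$$

Theorem \ref{dome} also holds for the control vector fields $X_{(0,u,0)}$, and for $X_{(0,0,u)}$, with $u\in{\rm Im}\,\mathbb H$ and $|u|\leq r$. These lie in the compact component. In each case the control velocities at $x$ fill the ball of radius $r$ in $T_xS^3$, as they do in the theorem. By (F3) the closed invariant sets are the same.
\end{explo}

\end{document}
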